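\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Fb}{\overline{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Monotone Mechanisms for Public Projects\\ under Monotone Hazard Rate Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the excludable binary public project problem with independent and identically distributed valuations. Wang, Guo, Sakurai, Babar and Guo proved that serial cost sharing is the best largest unanimous mechanism for $2$ and $3$ agents, under log-concavity and further conditions on the prior, and stated the same for $4$ agents with the uniform prior. We prove optimality for every number of agents, assuming only that the prior has a monotone hazard rate. The result holds for both the expected number of consumers and the expected social welfare. It also holds in a larger class, which contains all ascending price mechanisms and all deterministic, strategy-proof, individually rational, no-deficit mechanisms that are monotone, in the sense that higher reports never remove a consumer.

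Within this class, serial cost sharing maximizes the number of consumers in the sense of first-order stochastic dominance. The hazard rate condition is necessary for this to hold at every project cost. If the density is log-concave, serial cost sharing also maximizes the expectation of every symmetric, nondecreasing, Schur-concave function of the utilities. An example with a budget surplus shows that this last result fails if monotonicity is dropped.
\end{abstract}

\section{Introduction}

A group that crowdfunds a database or a shared facility has to decide whether to build it, who may use it, and who pays. In the \textbf{excludable} binary public project problem, the cost is fixed and access can be denied to individual agents. In the \textbf{nonexcludable} problem, a project that is built serves everyone. The standard mechanism for the excludable problem is Moulin's \emph{serial cost sharing mechanism}~\cite{Moulin}. It serves the largest group whose members are willing to split the cost equally.

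Serial cost sharing is one of the \emph{largest unanimous mechanisms}~\cite{Ohseto}, which may assign unequal shares in every coalition. Wang \emph{et al.}~\cite{Wang} asked which of these mechanisms maximizes the \textbf{expected number of consumers} or the \textbf{expected social welfare} when valuations are i.i.d.\ with density $f$. They gave sufficient conditions for serial cost sharing to be the answer with at most $4$ agents. One of their conditions, \emph{welfare-concavity}, asks that $\E[v-c\mid v>c]$ be concave in $c$. The table compares their conditions with ours.

\begin{center}
\begin{tabular}{l c l l}
 & Agents & E(no.\ of consumers) & E(welfare)\\ \hline
\cite{Wang} & $2$ & $f$ log-concave & the same, and welfare-concavity\\
\cite{Wang} & $3$ & $f$ log-concave and nonincreasing & the same, and welfare-concavity\\
\cite{Wang} & $4$ & uniform & uniform\\ \hline
This paper & any & monotone hazard rate & monotone hazard rate
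\end{tabular}
\end{center}

Every log-concave density has a monotone hazard rate, so the last row contains the others. For more agents, Wang \emph{et al.}\ computed numerical upper bounds. For example, with $5$ agents and a truncated normal prior, they report a welfare of $1.492$ for serial cost sharing and an upper bound of $2.017$. Our result shows that the serial cost sharing value is the optimum in every entry of that table.

Our main result, Theorem~\ref{thm:main}, goes further in two ways. First, the competing mechanisms may be any ascending price mechanisms, or any deterministic, strategy-proof, individually rational, no-deficit mechanisms under which higher reports never remove a consumer. Second, we cover many more objectives. Under a monotone hazard rate, serial cost sharing maximizes the probability of serving at least $k$ agents for all $k$ at once. Under log-concavity, it maximizes every symmetric, nondecreasing, Schur-concave objective in expectation. We do not prove optimality among all strategy-proof mechanisms, and neither does~\cite{Wang}. Section~\ref{sec:examples} discusses this restriction.

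Equal sharing has mostly been justified by axioms or by worst-case bounds. Deb and Razzolini~\cite{Deb} characterized it using equal treatment of equals. Moulin and Shenker~\cite{MS} showed that it has the smallest worst-case welfare loss among the mechanisms given by cross-monotonic cost shares. Dobzinski \emph{et al.}~\cite{Dobzinski} and Mass\'o \emph{et al.}~\cite{Masso} studied that criterion in larger classes. On the Bayesian side, Mutuswami~\cite{Mutuswami} showed, under a condition on the prior, that egalitarian shares maximize the probability that a given coalition accepts unanimously. This corresponds to the case $k=n$ above, in which nothing after the first rejection matters. Guo \emph{et al.}~\cite{Delay} obtained asymptotically optimal mechanisms for a variant in which access can be delayed. We know of no earlier proof that serial cost sharing is exactly optimal for either objective of~\cite{Wang} with an arbitrary number of agents.

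The proof in~\cite{Wang} maximizes the contribution of each coalition size separately. We instead compare price offers one step at a time. There are three ingredients.

\vspace{.1in}\noindent\emph{Mechanisms as ascending prices:}
We let the designer raise individual prices in any adaptive order until the remaining agents cover the cost. This is a clock auction in the sense of Milgrom and Segal~\cite{Milgrom}. Wang \emph{et al.}\ obtained their upper bounds by relaxing a Markov process of this kind. We solve the process exactly.

\vspace{.1in}\noindent\emph{Reduction to the last unit of cost:}
On a price grid, two price increases commute as long as neither of them ends the process. An interchange argument, of the kind used in stochastic scheduling~\cite{Ross}, therefore leaves a single question: who should be asked for the last missing unit?

\vspace{.1in}\noindent\emph{Comparing the losses after a rejection:}
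We show that the answer is the agent with the lowest price. She is the least likely to refuse, and her refusal leaves the smallest deficit. The difficulty is that an agent with a low price also has more utility to lose. We handle this by comparing the \emph{losses} still to be incurred, measured against stopping immediately. This comparison does not need welfare-concavity.

\section{Model Description}

The set of agents is $N=\{1,\ldots,n\}$ and the project costs $C>0$. The model of~\cite{Wang} has $C=1$. The valuations $v_i\in[0,1]$ are i.i.d.\ with CDF $F$ and density $f$. We write $\Fb=1-F$. Since $C$ is arbitrary, we may rescale and assume that $\Fb(x)>0$ for $x<1$. We use two conditions on the prior.

\begin{itemize}
\item The prior has a \emph{monotone hazard rate} (MHR) if $\log\Fb$ is concave on $[0,1)$. Equivalently, the hazard rate $f/\Fb$ has a nondecreasing version.
\item The prior is \emph{log-concave} if $\log f$ is concave, where $\log 0=-\infty$. This implies MHR~\cite{Bagnoli}.
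\end{itemize}

A deterministic mechanism maps each profile $v$ to a set of consumers $S(v)$ and payments $p_i(v)\ge0$. Nonconsumers pay nothing. Agent $i$'s utility $U_i$ is $v_i-p_i(v)$ if she is a consumer and $0$ otherwise. The social welfare is $\sum_iU_i$. In the nonexcludable model, $S(v)$ must be $\emptyset$ or $N$. All mechanisms and objectives are assumed to be Borel measurable.

We call a deterministic mechanism \emph{feasible} if it is strategy-proof, individually rational, and has no deficit, meaning that $\sum_ip_i(v)\ge C$ whenever $S(v)\ne\emptyset$. Under a feasible mechanism, agent $i$ faces a threshold $t_i(v_{-i})\in[0,1]$. She is a consumer if $v_i>t_i(v_{-i})$, she is not if $v_i<t_i(v_{-i})$, and as a consumer she pays $t_i(v_{-i})$. (If no report makes her a consumer, we set the threshold to $1$.) Hence
\[
U_i=(v_i-t_i(v_{-i}))^+,
\]
and almost surely the consumers are exactly the agents with positive utility.

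An objective is a function $\Phi:[0,1]^n\to\mathbb R$, and the goal is to maximize $\E\,\Phi(U)$.

\begin{itemize}
\item $\Phi$ is \emph{equitable} if it is symmetric, nondecreasing in every coordinate, and Schur-concave. The last property means that $\Phi$ does not decrease when an amount is moved from a larger coordinate to a smaller one without reversing their order.
\item $\Phi$ is \emph{simple} if
\[
\Phi(x)=g\big(|\{i:x_i>0\}|\big)+\sum_iu(x_i),
\]
where $g$ is nondecreasing, and $u$ is nondecreasing and concave with $u(0)=0$.
\end{itemize}

Simple objectives are equitable. The number of consumers and the social welfare are both simple.

\section{Characterizations and Optimality}

\subsection{Excludable Mech.\ Characterization}

\begin{definition}[Largest unanimous mechanism~\cite{Ohseto}]
Each nonempty coalition $S$ has shares $c_i(S)\ge0$, $i\in S$, that sum to $C$. They satisfy $c_i(S')\le c_i(S)$ whenever $i\in S\subseteq S'$. Coalition $S$ approves if $v_i\ge c_i(S)$ for all $i\in S$. A union of approving coalitions approves. The mechanism serves the largest approving coalition at its shares, and does not build if no coalition approves.
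\end{definition}

\begin{example}[Serial cost sharing mechanism~\cite{Moulin}]
The serial cost sharing mechanism (SCS) is given by $c_i(S)=C/|S|$.
\end{example}

\begin{definition}[Monotone mechanism]
A feasible mechanism is monotone if $S(v)\subseteq S(v')$ whenever $v\le v'$ coordinatewise.
\end{definition}

The thresholds $t_i$ of a monotone mechanism are nonincreasing. Every largest unanimous mechanism is monotone, because a coalition that approves at $v$ also approves at $v'\ge v$. Wang \emph{et al.}\ restrict attention to largest unanimous mechanisms through a characterization of Ohseto~\cite{Ohseto}, which assumes \emph{demand monotonicity} and \emph{access independence}. Our monotonicity follows from the first half of demand monotonicity. We do not use the second half, access independence, or exact budget balance.

\begin{definition}[Ascending mechanism]
A state $\sigma=(A,p)$ consists of a set $A$ of active agents and prices $p\in[0,1)^A$. It is final if $A=\emptyset$ or $\sum_{i\in A}p_i\ge C$. The initial state is $(N,0)$.

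In each step, the mechanism offers some $i\in A$ a price $t\in[p_i,1]$. If $v_i>t$, her price becomes $t$. Otherwise she leaves permanently and $v_i$ is revealed. Offers may depend on the whole history and on independent randomness. Almost surely, the mechanism stops in a final state after finitely many steps. The active agents then consume at their current prices.
\end{definition}

The next lemma adapts to our setting the clock implementation of allocation rules with a substitutes property, due to Milgrom and Segal~\cite{Milgrom}.

\begin{lemma}\label{lem:clock}
For every monotone mechanism, there is an ascending mechanism that almost surely gives every agent at least the same utility.
\end{lemma}

\begin{proof}
We proceed in rounds. At the start of a round, let $z_i=1$ for active agents and $z_i=v_i$ for agents who have left. Offer each active agent $i$ the price $t_i(z_{-i})$. Stop after the first round in which nobody leaves. The vector $z$ only decreases, so the offers only increase. Also $z\ge v$ throughout, so every offer to $i$ is at most $t_i(v_{-i})$.

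An agent who leaves thus has $v_i\le t_i(v_{-i})$, and her utility under the monotone mechanism is $0$. An agent who stays pays at most $t_i(v_{-i})$ and has positive utility. This proves the comparison of utilities.

It remains to check that the last state is final. Almost surely no offer equals the valuation of its recipient. In that case, for the last vector $z$, every departed agent has $z_i<t_i(z_{-i})$ and every active agent has $z_i>t_i(z_{-i})$. So $S(z)=A$, and the current prices are the payments at $z$. They cover $C$ unless $A=\emptyset$. On the remaining null event, we remove all agents by offering them the price $1$.
\end{proof}

\subsection{Nonexcludable Public Project Analysis}

The nonexcludable model already shows why welfare-concavity is unnecessary. A \emph{unanimous mechanism} fixes shares $c_i\ge0$ that sum to $C$ and builds if and only if $v_i\ge c_i$ for all $i$. The \emph{conservative equal costs mechanism}~\cite{Moulin} has $c_i=C/n$. Wang \emph{et al.}\ proved the following for log-concave priors, with welfare-concavity as an additional assumption for welfare.

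\begin{theorem}\label{thm:nonex}
In the nonexcludable model with an MHR prior, the conservative equal costs mechanism maximizes both the expected number of consumers and the expected social welfare among feasible mechanisms.
\end{theorem}

\begin{proof}
We first recall the reduction to unanimous mechanisms (cf.~\cite{Ohseto}). A feasible mechanism that builds at $v$ still builds when one valuation increases, so it is monotone. If it ever builds, it builds at $(1,\ldots,1)$, with payments $c_i$ that sum to at least $C$. Whenever it builds, $v_i\ge t_i(v_{-i})\ge c_i$ for all $i$. Lowering the $c_i$ until they sum to $C$ gives a unanimous mechanism that is at least as good for both objectives. We may assume that all $c_i<1$, since otherwise both objectives vanish.

Let $G(c)=\int_c^1\Fb$, $w=G/\Fb$ and $h=f/\Fb$. Under MHR, $h$ is nondecreasing and $w(c)=\int_0^\infty\Fb(c+y)/\Fb(c)\,dy$ is nonincreasing. The two objectives equal $n\prod_i\Fb(c_i)$ and $\prod_i\Fb(c_i)\sum_iw(c_i)$. As functions of two shares $a<b$, both are nonnegative combinations of
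\[
\Fb(a)\Fb(b)\qquad\text{and}\qquad G(a)\Fb(b)+\Fb(a)G(b).
\]
Increase $a$ and decrease $b$ at unit speed. These two expressions are absolutely continuous along the way, and almost everywhere their derivatives are
\[
\Fb(a)\Fb(b)\big(h(b)-h(a)\big)\qquad\text{and}\qquad
\Fb(a)\Fb(b)\big(h(b)w(a)-h(a)w(b)\big).
\]
Both are nonnegative while $a\le b$. Finitely many such moves make all shares equal.
\end{proof}

\subsection{Excludable Public Project}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $C>0$. Suppose that either
\begin{itemize}
\item[(a)] the prior is MHR and $\Phi$ is simple, or
\item[(b)] the prior is log-concave and $\Phi$ is equitable.
\end{itemize}
Then SCS maximizes $\E\,\Phi(U)$ among all monotone mechanisms and all ascending mechanisms. In particular, it is an optimal largest unanimous mechanism.
\end{theorem}

The proof is in Section~\ref{sec:dp}.

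\begin{corollary}\label{cor:main}
Among monotone and ascending mechanisms, the following hold for every $n$ and $C$.

If the prior is MHR, SCS maximizes the expected number of consumers, the expected social welfare, and, for every $k$, the probability of having at least $k$ consumers.

If the prior is log-concave, then for every $k$ and $y$, SCS also maximizes the probability that the $k$ smallest utilities sum to at least $y$. In particular, its social welfare first-order stochastically dominates that of every other mechanism in these classes.
\end{corollary}

\begin{proof}
The objectives in the first claim are simple. The sum of the $k$ smallest coordinates is equitable, and so is any nondecreasing function of it.
\end{proof}

SCS does not depend on the prior. By averaging, the same conclusions therefore hold against lotteries over these mechanisms. They also hold when the valuations are i.i.d.\ conditional on an unknown parameter, provided that each conditional prior satisfies the relevant assumption.

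The hazard rate condition in part (a) is exact.

\begin{theorem}\label{thm:converse}
Fix $n\ge2$. SCS is an optimal largest unanimous mechanism for every cost $C>0$ and every simple objective if and only if the prior is MHR.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(a). Suppose the prior is not MHR. The function $\log\Fb$ is continuous on $[0,1)$ and not concave. So there are distinct $a,b\in[0,1)$ whose midpoint $m$ satisfies $\Fb(a)\Fb(b)>\Fb(m)^2$. Let $C=nm$, let $(c_1,\ldots,c_n)=(a,b,m,\ldots,m)$, and set
\[
c_i(S)=c_i+\frac1{|S|}\sum_{j\notin S}c_j.
\]
These shares sum to $C$ over $S$ and do not increase as $S$ grows. The resulting mechanism serves all agents with probability $\Fb(a)\Fb(b)\Fb(m)^{n-2}$. SCS does so with the smaller probability $\Fb(m)^n$. The indicator that all agents are served is a simple objective.
\end{proof}

\section{Optimal Offers via Dynamic Programming}\label{sec:dp}

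Throughout this section, we assume (a) or (b) of Theorem~\ref{thm:main}. We first solve the problem on a price grid and then let the grid size go to zero.

\subsection{The Discretized Process}

Fix a large integer $H$ and measure money in units of $1/H$. Let $X_i=\lceil Hv_i\rceil$ and $D=\lfloor HC\rfloor-n$. A \emph{grid state} $s=(A,l)$ has prices $l_i\in\{0,\ldots,H-1\}$ for $i\in A$. Its \emph{deficit} is $D-\sum_{i\in A}l_i$. It is \emph{final} if $A=\emptyset$ or the deficit is at most $0$. Its \emph{size} is $\sum_{i\in A}(H-l_i)$.

In state $s$, the $X_i$ of the active agents are independent and conditioned on $X_i>l_i$. The \emph{residual} $R_i$ is $X_i-l_i$ for $i\in A$, and $0$ otherwise. The residual of an active agent with price $a$ has distribution
\[
\mu_a(x)=\frac{\Pr(X_1=a+x)}{\Fb(a/H)},\qquad x=1,\ldots,H.
\]
Let $h_a=\mu_a(1)=1-\Fb((a+1)/H)/\Fb(a/H)$.

To \emph{raise} an active agent $i$ is to increase her price by one unit. If $R_i=1$, she leaves, and we call the new state $s-i$. Otherwise she stays, and we call the new state $s+i$. In both cases the size decreases and the residual vector becomes $R-e_i$, where $e_i$ is the $i$-th unit vector. For a function $Y$ on grid states, define
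\[
Q_iY(s)=h_{l_i}Y(s-i)+(1-h_{l_i})Y(s+i).
\]
The second term is omitted when $l_i=H-1$, in which case $h_{l_i}=1$. These operators preserve inequalities. For distinct active agents $i$ and $j$, we have $Q_iQ_jY(s)=Q_jQ_iY(s)$.

Let $\varphi(R)=\Phi(R/H)$. Let $T(s)=\E\,\varphi(R)$ be the value of stopping in state $s$, whether or not the cost is covered. The dynamic program is
\[
V(s)=\begin{cases}T(s)&\text{if $s$ is final},\\ \max_{i\in A}Q_iV(s)&\text{otherwise}.\end{cases}
\]
Since $\varphi$ is nondecreasing, $Q_iT(s)=\E\,\varphi(R-e_i)\le T(s)$. Induction on the size gives $V\le T$. We call $L=T-V\ge0$ the \emph{loss}.

For every state $s$, final or not, and every active $i$,
\begin{equation}\label{eq:super}
Q_iV(s)\le V(s).
\end{equation}
For nonfinal states this is the definition. For final states, $Q_iV(s)\le Q_iT(s)\le T(s)=V(s)$. Consequently, any policy that starts in $s$ and stops in a final state has expected payoff at most $V(s)$, even if it passes through other final states on the way. Applying~\eqref{eq:super} repeatedly until $i$ is certain to have left gives
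\begin{equation}\label{eq:remove}
V(s-i)\le V(s).
\end{equation}

\subsection{Raising the Lowest Price}

The following lemma is the only place where the conditions on the prior are used.

\begin{lemma}\label{lem:last}
Let $s$ have deficit $1$, and let $i\ne j$ be active agents with $l_j\le l_i$. Then $Q_iV(s)\le Q_jV(s)$.
\end{lemma}

\begin{proof}
Write $a=l_j$ and $b=l_i$. Let $s_c$ be the state $s-i$ with agent $j$'s price replaced by $c$. Then $s-i=s_a$, and $s-j$ is a relabeling of $s_b$. The states $s+i$ and $s+j$, when defined, are final and have no loss. By symmetry of $\Phi$,
\[
Q_iV(s)=Q_iT(s)-h_bL(s_a),\qquad Q_jV(s)=Q_jT(s)-h_aL(s_b).
\]
It therefore suffices to prove
\begin{align}
Q_iT(s)&\le Q_jT(s),\label{eq:direct}\\
h_aL(s_b)&\le h_bL(s_a).\label{eq:loss}
\end{align}

\medskip\noindent\emph{Case (a): MHR prior and simple objective.}
By concavity of $\log\Fb$, the sequence $h_c$ is nondecreasing. For the same reason, the tail $\sum_{y>x}\mu_c(y)=\Fb((c+x)/H)/\Fb(c/H)$ is nonincreasing in $c$. That is, $\mu_c$ is stochastically nonincreasing in $c$. We have
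\[
T(s)-Q_iT(s)=h_b\big(g(|A|)-g(|A|-1)\big)+\sum_x\mu_b(x)\Big(u\big(\tfrac xH\big)-u\big(\tfrac{x-1}H\big)\Big).
\]
The same formula holds for $j$, with $a$ in place of $b$. The increments of $u$ are nonincreasing in $x$, so both terms are at least as large for $b$ as for $a$. This proves~\eqref{eq:direct}.

For~\eqref{eq:loss}, since $h_a\le h_b$ and $L\ge0$, it is enough to show that the loss does not increase with $j$'s price. Fix $c\le H-2$ and let
\[
\gamma=\sum_x\big(\mu_c(x)-\mu_{c+1}(x)\big)u(x/H)\ge0.
\]
For every state $r$ in which $j$ is active at price $c$, we have $T(r)-T(r+j)=\gamma$. We claim that, for all such $r$,
\begin{equation}\label{eq:gamma}
V(r+j)\ge V(r)-\gamma.
\end{equation}
We use induction on the size of $r$. If $r$ is final, so is $r+j$, and equality holds. Otherwise, $V(r)=Q_kV(r)$ for some active $k$. If $k=j$, then~\eqref{eq:remove}, applied to $r+j$, gives
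\[
V(r)=h_cV(r-j)+(1-h_c)V(r+j)\le V(r+j).
\]
If $k\ne j$, then~\eqref{eq:super} and the induction hypothesis for $r-k$ and $r+k$ give
\[
V(r+j)\ge Q_kV(r+j)\ge Q_kV(r)-\gamma=V(r)-\gamma.
\]
This proves~\eqref{eq:gamma}, which says that $L(r+j)\le L(r)$. Taking $c=a,\ldots,b-1$ gives $L(s_b)\le L(s_a)$.

\medskip\noindent\emph{Case (b): log-concave prior and equitable objective.}
The convolution of two log-concave functions is log-concave~\cite{Prekopa}. So $y\mapsto\int_{y-1/H}^yf$ is log-concave, and its value at $k/H$ is $\Pr(X_1=k)$. For $x\ge y$, the numbers $a+x$ and $b+y$ lie between $a+y$ and $b+x$ and have the same sum as these two. Hence
\begin{equation}\label{eq:lr}
\mu_a(x)\mu_b(y)\ge\mu_a(y)\mu_b(x)\qquad\text{for }x\ge y\ge1.
\end{equation}

To prove~\eqref{eq:direct}, we use the usual pairing argument for the likelihood ratio order~\cite{SY}. Condition on all residuals other than $R_j$ and $R_i$, and regard $\varphi$ as a function of these two, in this order. Let
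\[
\Delta(x,y)=\varphi(x-1,y)-\varphi(x,y-1).
\]
Symmetry gives $\Delta(y,x)=-\Delta(x,y)$. Schur-concavity gives $\Delta(x,y)\ge0$ for $x>y$. The conditional expectation of $\varphi(R-e_j)-\varphi(R-e_i)$ is therefore
\[
\sum_{x>y}\Delta(x,y)\big(\mu_a(x)\mu_b(y)-\mu_a(y)\mu_b(x)\big)\ge0.
\]

To prove~\eqref{eq:loss}, fix a maximizing raise in every nonfinal state, and run this policy from $s_a$. If the initial residual vector is $R$, an agent $k$ leaves exactly when she is raised for the $R_k$-th time. So the run, and the residual vector $R'$ at its end, are functions of $R$, and $R'\le R$. For $1\le x\le H-a$, let $\ell(x)\ge0$ be the expectation of $\varphi(R)-\varphi(R')$ over the other residuals when $R_j$ is set to $x$. Then
\[
L(s_a)=\sum_{x\le H-a}\mu_a(x)\ell(x).
\]
Now start from $s_b$ and imitate this policy: raise and stop as if $j$'s price were lower by $b-a$. For a given initial $R$, the imitation ends with the same active set and the same $R'$. Its prices are at least as high, so it ends in a final state. The residual $R_j$ now has distribution $\mu_b$, which is supported on $x\le H-b\le H-a$. The other residuals are distributed as before. The imitation earns at most $V(s_b)$, so
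\[
L(s_b)\le\sum_{x\le H-a}\mu_b(x)\ell(x).
\]
Setting $y=1$ in~\eqref{eq:lr} gives $h_a\mu_b(x)\le h_b\mu_a(x)$. Multiplying by $\ell(x)$ and summing proves~\eqref{eq:loss}.
\end{proof}

\begin{lemma}\label{lem:lowest}
If $s$ is not final and $j$ is an active agent with the lowest price, then $V(s)=Q_jV(s)$.
\end{lemma}

\begin{proof}
We use induction on the size. If the deficit is $1$, Lemma~\ref{lem:last} applies. Suppose the deficit is at least $2$, and let $i\ne j$ be active. Whatever the result of raising $i$, the new state is not final and $j$ still has the lowest price. By the induction hypothesis, commutativity and~\eqref{eq:super},
\[
Q_iV(s)=Q_iQ_jV(s)=Q_jQ_iV(s)\le Q_jV(s).\qedhere
\]
\end{proof}

Thus $V(s)$ is the expected payoff of the \emph{lowest-first policy}, which raises a lowest price until the state is final. We break ties by the agents' indices.

\subsection{Removing the Discretization}

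Let $\sigma=(A,p)$ be a state of an ascending mechanism. Let the $v_i$, $i\in A$, be independent and conditioned on $v_i>p_i$. For $\lambda\in[0,1]$, define
\[
\rho(\lambda)=\sum_{i\in A:\,v_i>\lambda}\max(p_i,\lambda).
\]
This is the revenue after all prices below $\lambda$ have been lifted to $\lambda$. It is right-continuous in $\lambda$. Let $\lambda^*$ be the least $\lambda$ with $\rho(\lambda)\ge C$, and let $\lambda^*=1$ if there is none. Set $U_i^*=(v_i-\max(p_i,\lambda^*))^+$ for $i\in A$ and $U_i^*=0$ otherwise. Define
\[
W(\sigma)=\E\,\Phi(U^*).
\]

If $\sigma$ is final, then $U_i^*=v_i-p_i$ for all $i\in A$. So $W(\sigma)$ is the expected objective value of stopping in $\sigma$.

If $\sigma=(N,0)$, then $\rho(\lambda)=\lambda\,|\{i:v_i>\lambda\}|$. Let $k\ge1$ be the largest integer such that at least $k$ valuations exceed $C/k$. Then $\lambda^*=C/k$, and $\lambda^*=1$ if there is no such $k$. Ties have probability zero, so $W(N,0)$ is the expected objective value of SCS.

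\begin{lemma}\label{lem:limit}
For every state $\sigma=(A,p)$, the grid states $s_H=(A,(\lfloor Hp_i\rfloor)_{i\in A})$ satisfy $V(s_H)\to W(\sigma)$ as $H\to\infty$.
\end{lemma}

\begin{proof}
Let $R^H(v)$ be the residual vector at the end of the lowest-first policy started in $s_H$. By Lemma~\ref{lem:lowest}, $V(s_H)=\E\,\Phi(R^H/H)$, where the $v_i$ are conditioned on $v_i>\lfloor Hp_i\rfloor/H$. This distribution converges in total variation to the one conditioned on $v_i>p_i$. Also, $\Phi$ is bounded. It therefore suffices to prove that $\Phi(R^H(v)/H)\to\Phi(U^*(v))$ for almost every $v$ with $p_i<v_i<1$.

We first show that $R^H/H\to U^*$, and that the two vectors have the same support for large $H$. If $\sigma$ is final, then so is $s_H$, by the choice of $D$, and the claim is immediate.

Suppose $\sigma$ is not final. For each nonempty $B\subseteq A$, the function $\rho_B(\lambda)=\sum_{i\in B}\max(p_i,\lambda)$ starts below $C$. It equals $C$ at exactly one point $\lambda_B>0$ and exceeds $C$ afterwards. We discard the null set on which some $v_i$ equals some $\lambda_B$. Between consecutive valuations, $\rho$ agrees with one of the $\rho_B$. At each valuation it jumps strictly down, from a left limit different from $C$. From the largest valuation on, it is $0$. This has two consequences.

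\begin{itemize}
\item[(i)] For every $\lambda<\lambda^*$, we have $\sup_{[0,\lambda]}\rho<C$. If $\lambda^*=1$, then $\sup_{[0,1]}\rho<C$.
\item[(ii)] If $\lambda^*<1$, then $\lambda^*$ is not one of the valuations. It equals $\lambda_B$ for $B=\{i\in A:v_i>\lambda^*\}$, and $\rho>C$ immediately to its right.
\end{itemize}

Run the lowest-first policy without stopping. For $k=0,\ldots,H$, it passes through a \emph{checkpoint} $k$, at which the active set is $\{i\in A:v_i>k/H\}$ and the prices are $\max(\lfloor Hp_i\rfloor,k)$. The total price at checkpoint $k$ lies in $[H\rho(k/H)-n,\,H\rho(k/H)]$. Until the next checkpoint, each agent is raised at most once, so the total is at most $H\rho(k/H)+n$.

Recall that $D/H\to C$. If $\lambda^*=1$, then by (i) the total never reaches $D$ when $H$ is large. All agents leave, and $R^H=U^*=0$. If $\lambda^*<1$, then by (i) and (ii), for every small $\epsilon>0$ and all large $H$, the policy stops between checkpoints $\lfloor H(\lambda^*-\epsilon)\rfloor$ and $\lfloor H(\lambda^*+\epsilon)\rfloor$. Its last active set is thus eventually $B$, and its last prices, divided by $H$, converge to $\max(p_i,\lambda_B)$. This proves the claim.

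It remains to deal with discontinuities of $\Phi$. Fix a nonempty support $B$ and set the other coordinates to $0$. The resulting function on $[0,1]^B$ is nondecreasing, and hence continuous almost everywhere. (On each line in direction $(1,\ldots,1)$ it has countably many discontinuities. At an interior point, continuity along this line implies continuity, by monotonicity. Now apply Fubini's theorem.) On the event that $U^*$ has support $B$, the vector $(U_i^*)_{i\in B}$ is a fixed translate of $(v_i)_{i\in B}$. So it is almost surely a point of continuity, and $\Phi(R^H/H)\to\Phi(U^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Phi$ is nondecreasing, Lemma~\ref{lem:clock} lets us restrict attention to ascending mechanisms.

Consider an offer $t\in[p_i,1)$ to agent $i$ in state $\sigma=(A,p)$. Let $\sigma'$ be the state if she stays and $\sigma-i$ the state if she leaves. Let $s_H$ and $s_H'$ be the grid states of $\sigma$ and $\sigma'$. Applying~\eqref{eq:super} a total of $\lfloor Ht\rfloor-\lfloor Hp_i\rfloor$ times gives
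\[
V(s_H)\ge q_HV(s_H')+(1-q_H)V(s_H-i),\qquad
q_H=\frac{\Fb(\lfloor Ht\rfloor/H)}{\Fb(\lfloor Hp_i\rfloor/H)}.
\]
By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:bellman}
W(\sigma)\ge\frac{\Fb(t)}{\Fb(p_i)}\,W(\sigma')+\Big(1-\frac{\Fb(t)}{\Fb(p_i)}\Big)W(\sigma-i).
\end{equation}
An offer $t=1$ is always rejected. In this case, \eqref{eq:remove} and Lemma~\ref{lem:limit} give $W(\sigma)\ge W(\sigma-i)$.

Now take any ascending mechanism, and let $\sigma_k$ be its state after $k$ steps, held constant once it stops. All that the history reveals about an active agent is that $v_i>p_i$. Given the history, the active valuations are therefore independent and conditioned on exceeding their current prices. By~\eqref{eq:bellman}, $W(\sigma_k)$ is a bounded supermartingale. The last state $\sigma_\infty$ is final, so $W(\sigma_\infty)$ is the conditional expectation of $\Phi(U)$ given the whole history. By bounded convergence,
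\[
\E\,\Phi(U)=\E\,W(\sigma_\infty)=\lim_{k\to\infty}\E\,W(\sigma_k)\le W(N,0).
\]
The right-hand side is the expected objective value of SCS.
\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{thm:converse} is free to choose the cost and the objective. The first example shows that, without MHR, SCS can also fail for unit cost and the expected number of consumers. It does so for every $n\ge2$, with a nonincreasing density.

\begin{example}
Let $C=1$, and let $f=\frac32$ on $[0,\frac12)$ and $f=\frac12$ on $[\frac12,1]$. Modify SCS by giving the coalition $\{1,2\}$ the shares $(\frac13,\frac23)$. The result is still a largest unanimous mechanism.

The probability that $S$ is the set of consumers is a product of two factors. The first is the probability that $S$ approves. The second is the probability that there is no $S'\supsetneq S$ whose shares are accepted by all agents of $S'\setminus S$. For singletons, the first factor is $0$. For $|S|\ge2$, the modification changes only the first factor of $S=\{1,2\}$. That factor rises from $\Fb(\frac12)^2=\frac1{16}$ to $\Fb(\frac13)\Fb(\frac23)=\frac1{12}$. The corresponding second factor is at least $F(1/n)^{n-2}>0$. So the expected number of consumers strictly increases.
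\end{example}

The second example shows that Theorem~\ref{thm:main}(b) does not extend to all feasible mechanisms.

\begin{example}\label{ex:nonmonotone}
Let $n=4$ and $C=1$, and let the prior be uniform. Let $\Phi$ be the indicator that all utilities exceed $\frac16$, which is equitable. SCS achieves $(7/12)^4=2401/12^4$.

Call agent $j$ low if $v_j\le\frac13$. Let $I_j$ be the indicator of $v_j\le\frac12$, and set
\[
(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4)=(I_3-I_2,\;I_4-I_1,\;I_1-I_4,\;I_2-I_3).
\]
Agent $i$'s price is $\frac14+\frac{\epsilon_i}{12}$ if no other agent is low, $\frac13$ if exactly one other agent is low, and $1$ otherwise. She consumes if her valuation exceeds her price. Her price does not depend on her own report, so the mechanism is strategy-proof and individually rational. If nobody is low, all agents consume and pay $1$ in total. If exactly one agent is low, the other three already pay $1$. Otherwise nobody consumes. So the mechanism is feasible.

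All prices are at least $\frac16$. Hence $\Phi(U)=1$ if and only if $12v_i>5+\epsilon_i$ for all $i$. The profiles with $\{i:I_i=1\}=J$ contribute $12^{-4}\,6^{4-|J|}\prod_{i\in J}(1-\epsilon_i)$ to the probability of this event. For $|J|=0,1,2,3,4$, the products sum to $1,4,10,0,1$, respectively. The probability is
\[
\frac{1296+864+360+0+1}{12^4}=\frac{2521}{12^4}>\frac{2401}{12^4}.
\]
\end{example}

Example~\ref{ex:nonmonotone} uses a budget surplus and an objective that is not simple. We leave open whether, under an MHR prior, a feasible mechanism that is not monotone can beat SCS in the expected number of consumers or the expected social welfare.

\end{document}
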